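# Recoverable Robust Knapsacks: One Removal Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract** In the recoverable robust knapsack problem, up to $\Gamma$ of $n$ item weights may exceed their nominal values, and up to $k$ items may then be removed. For $k=0$ the problem reduces to $n+1$ ordinary knapsack problems. We show that for every fixed $k\ge1$ it contains all of 0-1 programming: the integer hull of any linear system in binary variables is affinely isomorphic to a face of a recoverable robust knapsack polytope. The number of items is linear in the number of variables and nonzeros. Weights and profits are polynomial in this number and in the largest absolute value in the system. Thus, with $\Gamma$ part of the input, a single removal makes the problem strongly **NP**-hard and can force extended formulations of size $2^{\Omega(n/\log n)}$ for polynomially bounded weights. For bounded $\Gamma$ and arbitrary $k$, we give a pseudo-polynomial algorithm and an FPTAS. Unless **FPT** = **W[1]**, a decidable family of parameter pairs $(\Gamma,k)$ admits either kind of algorithm if and only if $\Gamma$ is bounded on its pairs with $k\ge1$.

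## 1 Introduction

An antenna in a wireless network shares its bandwidth among users whose demands are uncertain at planning time. In the model of Bertsimas and Sim [3], the admitted users must fit whenever at most $\Gamma$ of them exceed their nominal demand. Büsing, Koster, and Kutschka [8] added the option of turning away up to $k$ users once the demands are known. They gave a compact integer program for the resulting *recoverable robust knapsack problem* (rrKP), observed a substantial gain in profit, and proposed to study its polytope.

The Bertsimas–Sim model is popular because it preserves tractability. The robust knapsack problem inherits dynamic programming, a fully polynomial-time approximation scheme (FPTAS), and a linear description of pseudo-polynomial size from the ordinary one. It is natural to ask whether these properties survive recovery. The rrKP still has one capacity and two weights per item, and its worst scenario can be found in polynomial time [8].

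We show that one removal is enough to lose all three properties, the first two assuming **P** ≠ **NP**. The reason is a universality theorem. Every 0-1 program appears as a face of an rrKP polytope with $k=1$, at a linear cost in size and a polynomial cost in the magnitude of the numbers. A complete description of these polytopes would therefore describe all 0-1 polytopes. The construction needs $\Gamma$ to grow, and we prove that all three properties survive for every $k$ if $\Gamma$ is bounded.

Section 2 reviews earlier work and explains the effect of a single removal. Section 3 proves the universality theorem, and Section 4 derives lower bounds for algorithms and formulations. Section 5 treats bounded $\Gamma$ and completes the classification. Section 6 contains concluding remarks.

## 2 Recoverable Robust Knapsack Problem

Without recovery, the threshold argument of Bertsimas and Sim [3] writes the feasible set as a union of $n+1$ ordinary knapsack sets. This gives a pseudo-polynomial algorithm, an FPTAS, and an extended formulation of pseudo-polynomial size. Monaci et al. [18] give a direct dynamic program. With recovery and an explicit list of scenarios, the problem is pseudo-polynomially solvable for a fixed number of scenarios and strongly **NP**-hard in general [9]. That hardness relies on the freedom to prescribe each scenario separately.

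For $\Gamma$-scenarios, formulations and exact methods are developed in [7, 8]. Beck et al. [2] extend them to general 0-1 problems with uncertain costs. The rrKP is weakly **NP**-hard because it contains the knapsack problem. For the related recoverable selection problem, Goerigk et al. [13] prove **NP**-hardness for $k=1$ by a reduction from Partition. We are not aware of a published result that decides whether the rrKP with $\Gamma$-scenarios has a pseudo-polynomial algorithm or an FPTAS.

Universality theorems are known for traveling salesman polytopes [4] and three-way transportation polytopes [11]. Ordinary knapsacks can also encode integer programs, by aggregating equations [6], and their polytopes can have superpolynomial extension complexity [14, 19]. These knapsack constructions use exponentially large weights, whereas ours keeps the weights polynomial.

**Definition 1 (rrKP [8]).** Let $N$ be a set of $n$ items with profits $p_i$, nominal weights $\underline w_i$, and deviations $\hat w_i$. These numbers, the capacity $c$, and the parameters $\Gamma,k$ are nonnegative integers. The *peak weight* of item $i$ is $\bar w_i=\underline w_i+\hat w_i$. A *scenario* gives each item an integer weight in $[\underline w_i,\bar w_i]$, with at most $\Gamma$ items above their nominal weight. The *load* of $X\subseteq N$ is the maximum, over all scenarios, of the weight that remains after the $k$ heaviest items of $X$ are removed. The set $X$ is *feasible* if $\operatorname{load}(X)\le c$. The rrKP asks for a feasible set of maximum profit.

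We write $p(X)=\sum_{i\in X}p_i$, and similarly for other item data. The convex hull of the incidence vectors of the feasible sets is denoted by $\mathcal K$. For a multiset of nonnegative numbers, $\operatorname{top}_r$ is the sum of its $r$ largest members, or of all members if there are fewer.

The remaining weight is monotone in every item weight. It therefore suffices to consider the scenarios $w^S$ in which the items of a set $S$ are at their peak and all others are nominal:

$$\operatorname{load}(X)=\underline w(X)+\max_{S\subseteq X,\ |S|\le\Gamma}\Big(\hat w(S)-\operatorname{top}_k\{w_i^S:i\in X\}\Big).\tag{1}$$

**Lemma 1.** *Let $k=1$ and $\Gamma\ge1$, and suppose that every peak weight is at least every nominal weight. Let $\prec$ be a linear order of the items by nondecreasing peak weight. Then every nonempty $X$ satisfies*

$$\operatorname{load}(X)=\max_{j\in X}\Big(\underline w(X)-\underline w_j+\operatorname{top}_{\Gamma-1}\{\hat w_i:i\in X,\ i\prec j\}\Big).\tag{2}$$

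*Proof.* By monotonicity we may take $S\neq\emptyset$. The last item $j$ of $S$ is a heaviest item under $w^S$, and removing it leaves $\underline w(X)-\underline w_j+\hat w(S\setminus\{j\})$. Now maximize over all $S$ with last item $j$, and then over $j$. ∎

*Example 1.* Let $\Gamma=2$ and $\hat w_i=\underline w_i$. Compare a set with nominal weights $10,11,12$ to one with nominal weights $11,11,11$. For $k=0$ their loads are $56$ and $55$. For $k=1$ they are $32$ and $33$. Recovery can thus reward a set for being evenly spread.

In (2), each chosen item imposes its own inequality on a "window" of $\Gamma-1$ earlier items. Items enter the window in the order of their peak weights and leave it in the order of their deviations. We will control these two orders separately.

## 3 A Universality Theorem

It is useful to allow more than two values per variable. Let $Q=\{0,\dots,q-1\}$ with $q\ge2$. A *separable system* in the variables $y\in Q^\nu$ has the form

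$$\sum_{v\in J_r}a_{rv}(y_v)\le b_r\qquad(r=1,\dots,\mu),\tag{3}$$

where $\mu\ge1$, $\emptyset\ne J_r\subseteq\{1,\dots,\nu\}$, $b_r\in\mathbb Z$, and the functions $a_{rv}:Q\to\mathbb Z$ are given by tables. Its *size* is $s=\nu+\sum_r|J_r|$. Let $\Delta\ge1$ be an integer that bounds all $|a_{rv}(\cdot)|$ and $|b_r|$.

We encode $y$ by the 0-1 vector $\chi(y)$ whose entry $(v,a)$ is $1$ if and only if $y_v=a$. Let $P$ be the convex hull of the encodings of all solutions. For $q=2$, $P$ is affinely isomorphic to the convex hull of the solutions themselves, and every 0-1 polytope arises in this way.

**Theorem 1.** *Let a system (3) and $k\ge1$ be given. Choose either*

*(a) any $\Gamma\ge2\nu+1$ and $M=(\Gamma-1)(\mu+2)$, or*

*(b) $\Gamma=4s+1$ and $M=48s$.*

*In time polynomial in $q$, $M$, $k$, and $\log\Delta$, one can construct an rrKP instance with parameters $\Gamma,k$, an integer $p^*$, and an injective affine map $\varphi$ with the following properties.*

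1. *We have $M\le n\le qM+k-1$, $c\le72q^2\Delta M^9$, and $p^*\le6kM^3$. All items satisfy $\bar w_i\le c+1$ and $p_i\le6M^3$.*
2. *Each coordinate of $\varphi$ is a coordinate of its argument or the constant $1$. For every $y\in Q^\nu$, the 0-1 vector $\varphi(\chi(y))$ has profit $p^*$.*
3. *No feasible set has profit above $p^*$. The feasible sets of profit $p^*$ are exactly those with incidence vector $\varphi(\chi(y))$ for a solution $y$ of (3).*

*In particular, $\varphi(P)$ is a face of $\mathcal K$.*

The proof has three steps. We first rewrite (3) so that consecutive rows differ in one summand. We then replace each variable by short-lived copies. Finally, we choose weights for which the windows in (2) contain exactly the current copies.

**Sweep systems.** Consider a system with rows $\sum_{v=1}^\nu g_{\tau v}(y_v)\le\beta_\tau$ for $\tau=1,\dots,L\nu$, and put $g_{0v}=0$. We call it a *sweep system with $L$ rounds* if there is a concatenation $v_1,\dots,v_{L\nu}$ of $L$ permutations of the variables such that $g_{\tau v}=g_{\tau-1,v}$ whenever $v\ne v_\tau$. In each round, the summands are thus replaced one at a time, in an order that may depend on the round.

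**Lemma 2.** *System (3) is equivalent to each of the following:*

*(a) a sweep system with the same variables, $\mu$ rounds, and numbers of absolute value at most $\nu\Delta$;*

*(b) a sweep system with at most $2s$ variables, $10$ rounds, and numbers of absolute value at most $2sq\Delta$, in which each new variable is forced to equal a specified original variable.*

*Proof.* (a) In round $r$, replace the summands by those of row $r$ of (3), using zero outside $J_r$. The last row of the round gets the right-hand side $b_r$. All others get the redundant right-hand side $\nu\Delta$.

(b) A *pass* consists of two rounds. The first replaces zero summands by prescribed functions in a prescribed order, and the second resets them to zero. In a pass we can therefore bound any prefix sums of these functions. Unused rows get the redundant right-hand side $2sq\Delta$.

For each $r$ and $v\in J_r$, introduce two new variables $y^+_{rv}$ and $y^-_{rv}$. Link $y_v$ and all its new variables by a chain of equations. Taking every other equation of each chain splits the equations into two families, each of the form $z_1=z_2,\ z_3=z_4,\dots$ with distinct variables. Such a family holds if and only if all sums $\sum_{j\le h}(z_{2j-1}-z_{2j})$ are both at most and at least zero. This takes two passes per family.

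In a fifth pass, go through $r=1,\dots,\mu$. For each $r$, first list the summands $a_{rv}(y^+_{rv})$ for $v\in J_r$, and then the summands $-a_{rv}(y^-_{rv})$. The original variables come last, with zero summands. Bound the prefix sum that ends with the last $y^+$-summand of row $r$ by $b_r$. Given the equations, all earlier rows cancel, so this is row $r$ of (3). ∎

We now fix a sweep system with $L\ge1$ rounds. Until the final proof of Theorem 1, $\nu$ and $\Delta$ refer to this system. We add the trivial row $\tau=0$ with $\beta_0=0$, so there are $T=L\nu+1$ rows.

**Tokens.** A *token* is a pair $e=(\ell,v)$ with $0\le\ell\le L$ and $1\le v\le\nu$. It has its own variable $z_e\in Q$ and the function $g_e=g_{\ell\nu,v}$, which is the summand of $v$ after round $\ell$.

Let $V_\tau$ contain, for each $v$, the token $(\ell,v)$ where $\ell$ is the number of occurrences of $v$ in $v_1,\dots,v_\tau$. The summands of row $\tau$ are then the functions $g_e$ with $e\in V_\tau$. Let $h_e$ be the number of rows $\tau$ with $e\in V_\tau$. Put $K=(\nu+2)\Delta$ and

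$$\delta_e(a)=KTa+g_e(a),\qquad\eta_e(a)=-Kh_ea\qquad(a\in Q).$$

The next lemma shows that one term, common to all rows, makes the tokens of each variable agree.

**Lemma 3.** *An assignment $z$ of values in $Q$ to the tokens satisfies*

$$\sum_e\eta_e(z_e)+\sum_{e\in V_\tau}\delta_e(z_e)\le\beta_\tau\qquad(\tau=0,\dots,L\nu)\tag{4}$$

*if and only if there is a solution $y$ of the sweep system with $z_{(\ell,v)}=y_v$ for all $\ell$ and $v$.*

*Proof.* Put $Z_\tau=\sum_{e\in V_\tau}z_e$. The left-hand side of (4) equals

$$K\Big(TZ_\tau-\sum_{\tau'}Z_{\tau'}\Big)+\sum_{e\in V_\tau}g_e(z_e).$$

Suppose that (4) holds. If the integer in parentheses were positive, the expression would be at least $K-\nu\Delta>\beta_\tau$. So these $T$ integers are nonpositive. Their sum is zero, hence they all vanish and all $Z_\tau$ are equal. When variable $v$ is treated in round $\ell$, the set $V_\tau$ changes only by the exchange of $(\ell-1,v)$ for $(\ell,v)$. Thus $z_{(\ell,v)}=z_{(\ell-1,v)}$.

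Whenever the tokens of each variable agree, the parentheses vanish and (4) is the sweep system itself. This gives both directions. ∎

**The knapsack instance.** We first treat $k=1$. Let $\Gamma\ge2\nu+1$, and put $m=\Gamma-1$ and $M=m(L+2)$. Note that $m\ge2$ and $M\ge3m\ge6\nu$. We use *positions* $t=1,\dots,M$, divided into $L+2$ *layers* of $m$ consecutive positions. Position $t$ lies in layer $\lambda(t)=\lceil t/m\rceil$.

Each layer has an order of the variables. For layers $1$ and $2$ it is $1,\dots,\nu$. For layer $\ell+2$ with $\ell\ge1$ it is the order of round $\ell$. Within a layer, the positions are assigned bijectively to *tracks* $1,\dots,m$. If $v$ is the $j$-th variable of the order, then the $(2j-1)$-th position of the layer gets track $v$. The remaining positions get the tracks $\nu+1,\dots,m$ in increasing order.

Token $(\ell,v)$ occupies the position of layer $\ell+2$ on track $v$. Positions without a token are called *plain*. In particular, all positions of layer $1$ are plain.

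Let $\operatorname{next}(t)$ be the next position on the track of $t$. In the last layer, put $\operatorname{next}(t)=t+m$. For $m<t\le M$, define the *window*

$$W_t=\{t'<t:\operatorname{next}(t')\ge t\}.$$

It consists of the last position before $t$ on each of the $m$ tracks. The layer of such a position is the number of positions before $t$ on its track. Summing over the tracks, and arguing in the same way with the residue classes modulo $m$, gives

$$\sum_{t'\in W_t}\lambda(t')=t-1=\sum_{r=t-m}^{t-1}\lambda(r).\tag{5}$$

Write each row index as $\tau=(\ell-1)\nu+j$ with $1\le j\le\nu$; for $\tau=0$ this means $\ell=0$ and $j=\nu$. The *checkpoint* of row $\tau$ is the position $(\ell+1)m+2j$. It is plain, and the tokens in its window are exactly those of $V_\tau$.

Define the constants

$$B=qKT,\qquad R=9M^2B,\qquad D=4MR,\qquad A=M^2D.$$

All $|\delta_e(a)|$, $|\eta_e(a)|$, and $|\beta_\tau|$ are at most $B$. Let $\gamma_t=\beta_\tau$ if $t$ is the checkpoint of row $\tau$, and $\gamma_t=2MB$ otherwise. Put

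$$\alpha_t=0\quad(t\le m),\qquad\alpha_t=\gamma_t+3B\sum_{t'\in W_t}\operatorname{next}(t')\quad(t>m).$$

A plain position holds one item $i$, with $\delta_i=\eta_i=0$. The position of a token $e$ holds one item $i$ for each $a\in Q$, with $\delta_i=\delta_e(a)$ and $\eta_i=\eta_e(a)$. An item $i$ at position $t$ has

$$\begin{aligned}
\underline w_i&=A+D(t-1)+(\alpha_t+\eta_i),\\
\hat w_i&=A+D\lambda(t)+(3B\operatorname{next}(t)+\delta_i),\\
p_i&=M^2+t.
\end{aligned}\tag{6}$$

The capacity is

$$c=(M+m-1)A+D\binom M2+\sum_{t=1}^M\alpha_t.\tag{7}$$

Since $\operatorname{next}(t)\le2M$, we have $|\alpha_t|\le2MB+6mMB\le8M^2B$. So the last term in each of the two weights in (6) has absolute value at most $R$. Position $1$ is plain, $\alpha_1=0$, and $\lambda(t)\le M/2$. It follows that

$$A\le\underline w_i,\hat w_i\le A+DM<2A,\qquad(M+m-1)A\le c<(M+m)A.\tag{8}$$

Every peak weight therefore exceeds every nominal weight, and Lemma 1 applies. Since $D>4R$, an item at a later position has a larger peak weight than an item at an earlier position.

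A *transversal* is a set with exactly one item from each position. Transversals correspond bijectively to token assignments $z$. They all have profit $p_0=M^3+M(M+1)/2$.

**Lemma 4.** *Every feasible set $X$ has $p(X)\le p_0$, with equality only if $X$ is a transversal.*

*Proof.* If $|X|<M$, then $p(X)\le(M-1)(M^2+M)<p_0$. If $|X|>M$, raise $m+1$ of its items to their peak. After one removal, at least $M$ nominal weights and $m$ deviations remain. By (8), their sum exceeds $c$.

So let $|X|=M$. List its items in the order $\prec$, and let $t_1\le\dots\le t_M$ be their positions. Put $\sigma=\sum_r(t_r-r)$, so that $p(X)=p_0+\sigma$. Assume $\sigma\ge0$. We show that $t_j=j$ for all $j$.

For $j>m$, apply (2) with the $j$-th item and the deviations of its $m$ immediate predecessors. By (6) and (7),

$$0\ge\operatorname{load}(X)-c\ge D\Big(\sigma+1-t_j+\sum_{r=j-m}^{j-1}\lambda(t_r)\Big)-3MR.$$

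The error term covers $M-1$ nominal weights, $m$ deviations, and the $M$ numbers $\alpha_t$. Since $D>3MR$, the integer in parentheses is nonpositive, that is,

$$t_j\ge\sigma+1+\sum_{r=j-m}^{j-1}\lambda(t_r).\tag{9}$$

For $j\le m$ we have $t_j\ge j$, because each of the first $m$ positions holds only one item. As $\lambda$ is nondecreasing, (5) and (9) give $t_j\ge\sigma+j$ for all $j>m$ by induction. For $j=M$ this forces $\sigma=0$. The numbers $t_j-j$ are then nonnegative with sum zero, so they all vanish. ∎

**Lemma 5.** *A transversal is feasible if and only if its token assignment satisfies (4).*

*Proof.* Let $X=\{i_1,\dots,i_M\}$, with $i_t$ at position $t$. By (6) and (7),

$$\underline w(X)=c-(m-1)A+\eta(X).\tag{10}$$

Let $\Lambda_t$ be the expression maximized in (2), evaluated at $j=i_t$. For $t\le m$ it contains at most $m-1$ deviations. Thus (8) and (10) give

$$\Lambda_t\le c-A+MB+(m-1)DM\le c-A+mDM<c.$$

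Now let $t>m$. If $\operatorname{next}(t')>\operatorname{next}(t'')$, then $\lambda(t')\ge\lambda(t'')$. Since all $|\delta_i|\le B$, this implies $\hat w_{i_{t'}}>\hat w_{i_{t''}}$. The $m$ largest deviations before position $t$ are therefore those at the positions of $W_t$. By (5), their sum is

$$mA+D(t-1)+\alpha_t-\gamma_t+\sum_{t'\in W_t}\delta_{i_{t'}}.$$

Adding (10) and subtracting $\underline w_{i_t}$ yields

$$\Lambda_t-c=\eta(X)-\eta_{i_t}+\sum_{t'\in W_t}\delta_{i_{t'}}-\gamma_t.$$

If $t$ is not a checkpoint, this is at most $(M-1+m)B-2MB<0$. If $t$ is the checkpoint of row $\tau$, then $\eta_{i_t}=0$, $\gamma_t=\beta_\tau$, and the tokens in $W_t$ form $V_\tau$. In this case $\Lambda_t\le c$ is exactly row $\tau$ of (4). ∎

*Proof of Theorem 1.* Apply the construction to the sweep system of Lemma 2(a) or 2(b). The stated $\Gamma$ is large enough in both cases, and $m(L+2)$ is the stated $M$.

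Let $\varphi$ set the coordinate of each item at a plain position to $1$. For the item that gives a token the value $a$, let $\varphi$ copy the coordinate $(v,a)$, where $y_v$ is the original variable that the token represents. Every coordinate is copied, so $\varphi$ is injective. For $k=1$ and $p^*=p_0$, properties 2 and 3 follow from Lemmas 2–5.

The numbers of the sweep system are bounded by $qM\Delta$, where $\Delta$ again refers to (3). Hence $K\le q\Delta M^2$, $T\le M$, and $B\le q^2\Delta M^3$. By (8),

$$c<2MA=72M^6B\le72q^2\Delta M^9.$$

For $k>1$, add $k-1$ *blockers* with nominal weight $c+1$, deviation $0$, and profit $6M^3$. Put $p^*=p_0+6(k-1)M^3$, and let $\varphi$ set their coordinates to $1$. A chosen blocker must be removed in every scenario. A set containing all blockers is therefore feasible if and only if its other items are feasible for $k=1$.

Suppose that a feasible set misses $j\ge1$ blockers, so that at most $j+1$ of its other items can be removed. Then it has at most $M+2j$ other items. Otherwise some scenario gives these items a weight consisting of at least $M+m+2j+2$ nominal weights and deviations. The removals delete at most $2j+2$ of these summands, and the rest exceed $c$ by (8). The other items thus have profit at most $2M^2(M+2j)\le6jM^3$, and the whole set has profit at most $6(k-1)M^3<p^*$.

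This proves properties 2 and 3 for all $k$. The remaining bounds in property 1 follow from (6) and (8). ∎

## 4 Lower Bounds

We use the following known results. Under the Exponential Time Hypothesis (ETH), 3-SAT cannot be solved in time $2^{o(h)}$, where $h$ is the number of variables plus the number of clauses [16]. Deciding whether a graph $G$ has a clique of size $\kappa$ is **W[1]**-hard with parameter $\kappa$ [12]. Under ETH it cannot be done in time $f(\kappa)|G|^{o(\kappa)}$ [10]. Here and below, $f$ is an arbitrary computable function.

**Theorem 2.** *For every fixed $k\ge1$, with $\Gamma$ part of the input, the following statements hold.*

1. *The rrKP is strongly **NP**-hard. Unless **P** = **NP**, it has neither a pseudo-polynomial algorithm nor an FPTAS.*
2. *Under ETH, it cannot be solved in time $2^{o(n)}(c+p(N))^{O(1)}$.*
3. *It is **W[1]**-hard with parameter $\Gamma$, even for unary input. Under ETH, it cannot be solved in time $f(\Gamma)(n+c+p(N))^{o(\Gamma)}$.*
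4. *Unless **FPT** = **W[1]**, no algorithm computes a $(1-\varepsilon)$-approximation for every instance $I$ and every $\varepsilon>0$ in time $f(1/\varepsilon)|I|^{O(1)}$.*

*Proof.* Write the clauses of a 3-SAT formula as linear inequalities in binary variables, and apply Theorem 1(b). The instance has $O(h)$ items and numbers of magnitude $h^{O(1)}$. Its optimum is $p^*$ if and only if the formula is satisfiable. Since profits are integers, a $(1-\varepsilon)$-approximation with $\varepsilon=1/(p^*+1)$ also decides this. Statements 1 and 2 follow.

For statement 3, let $G$ have vertex set $Q$, and let $2\le\kappa\le q$. Use variables $y_1,\dots,y_\kappa\in Q$. For all $i<j$ and all ordered pairs $(a,a')$ of equal or nonadjacent vertices, impose

$$[y_i=a]+[y_j=a']\le1,\tag{11}$$

where brackets denote indicator values. The solutions are the ordered cliques of size $\kappa$. Theorem 1(a) gives an instance with $\Gamma=2\kappa+1$ and $n+c+p(N)\le q^{O(1)}$, where the exponent does not depend on $\kappa$.

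For statement 4, let $\kappa\ge3$, number the vertices of $G$, and identify $Q$ with the set of ordered pairs of adjacent vertices. Use one variable for each pair $1\le i<j\le\kappa$. Its value $(a,a')$ proposes $a$ as the $i$-th and $a'$ as the $j$-th vertex of the clique. For each $i$, a chain of $\kappa-2$ equations between vertex numbers forces the $\kappa-1$ proposals to agree. This is a separable system with $2\kappa(\kappa-2)$ inequalities, and it is solvable if and only if $G$ has a clique of size $\kappa$.

Apply Theorem 1(a) with the smallest permitted $\Gamma$. Then $M$, and hence the bound on $p^*$, depends only on $\kappa$. Taking $\varepsilon=1/(p^*+1)$ would give a fixed-parameter algorithm for the clique problem. ∎

The last step is the standard way to exclude efficient approximation schemes. Kulik and Shachnai [17] use it for the two-dimensional knapsack problem, where they also force equality through inequalities with a constant sum, as in Lemma 3. Apart from its common term, system (4) has the interval structure of unsplittable flow on a path, which is strongly **NP**-hard [5]. The new ingredient is the realization of such systems by one knapsack with one removal.

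The next bounds need no complexity assumption. The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it. An *ordinary knapsack set* is the set of 0-1 points that satisfy one linear inequality.

**Theorem 3.** *For every fixed $k\ge1$, each of the following holds for an infinite family of rrKP instances whose weights and capacity are at most $n^{O(1)}$.*

1. *The extension complexity of $\mathcal K$ is $2^{\Omega(n/\log n)}$.*
2. *Writing the set of feasible 0-1 points as a union of ordinary knapsack sets requires $2^{\Omega(n)}$ such sets, whatever their coefficients.*

*Proof.* Göös, Jain, and Watson [14] construct bounded-degree graphs on $h$ vertices whose stable set polytopes have extension complexity $2^{\Omega(h/\log h)}$. The edge inequalities of such a graph form a system of size $\Theta(h)$. By Theorem 1(b), its stable set polytope is affinely isomorphic to a face of an rrKP polytope with $n=\Theta(h)$. Passing to a face does not increase extension complexity.

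For statement 2, apply Theorem 1(b) to the equations $y_{2j-1}+y_{2j}=1$, $j=1,\dots,h$, in binary variables. Again $n=\Theta(h)$. The map $\psi(y)=\varphi(\chi(y))$ is affine in $y$, and $\psi(y)$ is feasible exactly for the $2^h$ solutions.

Two distinct solutions $y,y'$ differ in some coordinate $2j$. Exchanging this coordinate between them gives two non-solutions $z,z'$ with $\psi(y)+\psi(y')=\psi(z)+\psi(z')$. A halfspace that contains $\psi(y)$ and $\psi(y')$ therefore contains an infeasible 0-1 point. So each solution needs its own knapsack set. ∎

## 5 A Bounded Number of Deviations

We now show that an exponent linear in $\Gamma$ suffices, for every $k$. Define the *excess* $\rho(X)=\operatorname{load}(X)-\underline w(X)$, which may be negative. Following [8], we dualize the removal. Write $x^+=\max\{x,0\}$. For nonnegative weights,

$$\operatorname{top}_k\{w_i:i\in X\}=\min_{u\ge0}\Big(ku+\sum_{i\in X}(w_i-u)^+\Big).$$

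Substituting this into (1), with $d_i(u)=\min\{\hat w_i,(u-\underline w_i)^+\}$, gives

$$\rho(X)=\max_{u\ge0}\Big(\operatorname{top}_\Gamma\{d_i(u):i\in X\}-ku-\sum_{i\in X}(\underline w_i-u)^+\Big).\tag{12}$$

Number the items $1,\dots,n$ by nondecreasing peak weight. For $0\le j\le n$, the *state* of $X$ at $j$ consists of four sets:

- two *left sets* in $X\cap\{1,\dots,j\}$: the $\Gamma$ items of largest deviation and the $k$ items of largest nominal weight;
- two *right sets* in $X\cap\{j+1,\dots,n\}$: the $\Gamma$ items of smallest nominal weight and the $k$ items of largest nominal weight.

Ties are broken by index, and all items are taken if there are too few. Let $C_j(X)$ be the union of the four sets.

**Lemma 6.** *Every $X\subseteq N$ satisfies $\rho(X)=\max_{0\le j\le n}\rho(C_j(X))$.*

*Proof.* The set $C=C_j(X)$ contains the $k$ items of $X$ of largest nominal weight, or all of $X$ if $|X|<k$. For $S\subseteq C$, no item of $X\setminus C$ is heavier under $w^S$ than any of these items. So $X$ and $C$ have the same value of $\operatorname{top}_k$ under $w^S$, and (1) gives $\rho(C)\le\rho(X)$.

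Conversely, let $u$ attain the maximum in (12), and let $j$ be the number of items of $N$ with peak weight at most $u$. Then $d_i(u)=\hat w_i$ for $i\le j$, and $d_i(u)=(u-\underline w_i)^+$ for $i>j$. Replacing $X$ by $C_j(X)$ therefore preserves the first term in (12), and it does not increase the subtracted sum. Hence $\rho(C_j(X))\ge\rho(X)$. ∎

**Theorem 4.** *Let $n\ge2$ and $\Gamma\ge1$, and let $k$ be arbitrary. The rrKP can be solved with $n^{O(\Gamma)}(1+\min\{c,p(N)\})$ arithmetic operations. For $0<\varepsilon<1$, a $(1-\varepsilon)$-approximation can be found with $n^{O(\Gamma)}/\varepsilon$ operations. The extension complexity of $\mathcal K$ is at most $n^{O(\Gamma)}(c+1)$.*

*Proof.* Truncating nominal and peak weights at $c+1$ does not affect feasibility. We may thus assume $\underline w(N)\le n(c+1)$.

First let $k\le\Gamma$. We build an acyclic network with levels $0,\dots,n$. The nodes of level $j$ are all quadruples of two left sets in $\{1,\dots,j\}$ and two right sets in $\{j+1,\dots,n\}$ that respect the size limits of a state. There are $n^{O(\Gamma)}$ nodes. To *insert* an item into one of the four sets means to add it and, if the size limit is exceeded, to discard the worst item under the criterion of that set.

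There are two kinds of arcs from level $j-1$ to level $j$, and they may be parallel. A *skip arc* joins equal quadruples. A *take arc* is present if both of the following hold:

- the left sets of its head arise from those of its tail by inserting $j$;
- the right sets of its tail arise from those of its head by inserting $j$.

Consider a path from level $0$ to level $n$, and let $X$ be the set of items that it takes. The left sets are empty at level $0$, and the right sets are empty at level $n$. By forward induction for the former and backward induction for the latter, the nodes of the path are the states of $X$. Conversely, the states of any set form such a path.

Label each node with the excess of the union of its four sets, computed from (1) by enumeration. By Lemma 6, $X$ is feasible if and only if there is a label value $\theta$ such that its path uses only labels at most $\theta$ and $\underline w(X)\le c-\theta$.

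For each of the $n^{O(\Gamma)}$ values of $\theta$, this is a longest path problem with one budget constraint in an acyclic network. Dynamic programming solves it by storing either the least nominal weight for each node and profit, or the largest profit for each node and nominal weight. The second table is itself an acyclic network. Its unit flows, from weight $0$ at level $0$ to weight at most $c-\theta$ at level $n$, project onto the convex hull of the sets accepted for $\theta$. The convex hull of a union of polytopes has an extended formulation whose size is linear in the total size of their formulations [1]. This proves the exact running time and the bound on extension complexity for $k\le\Gamma$.

Now let $k>\Gamma$, and sort the items by nonincreasing nominal weight. We claim that $X$ is feasible if and only if, for some split of this list into a prefix and a suffix, $X$ has at most $k-\Gamma$ items in the prefix and its part in the suffix is feasible with $\Gamma$ removals.

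The condition is sufficient, since the prefix items can always be removed. It holds trivially if $|X|\le k-\Gamma$. For a larger feasible set, let $H$ consist of its first $k-\Gamma$ items, and split after the last of them. In any scenario, only deviating items of $X\setminus H$ can be heavier than an item of $H$, and there are at most $\Gamma$ of these. So the $k$ heaviest items can be chosen to include $H$, which proves the claim.

For each of the $n+1$ splits, take up to $k-\Gamma$ most profitable items of the prefix and solve the suffix as above. For the formulation, multiply the polytope of the suffix by $\{x:0\le x_i\le1,\ \sum_ix_i\le k-\Gamma\}$ on the prefix, and apply [1] again.

The approximation follows by profit scaling [15]. Discard items that are infeasible on their own. The largest remaining profit $p_{\max}$ is then at most the optimum, and we may assume that it is positive. Run the exact algorithm with profits $\lfloor np_i/(\varepsilon p_{\max})\rfloor$. Their sum is at most $n^2/\varepsilon$, and the loss in profit is at most $\varepsilon p_{\max}$. ∎

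The case $\Gamma=0$ is covered by taking $\Gamma=1$ and zero deviations. Under ETH, Theorem 2 shows that the exponent of the exact algorithm is optimal up to a constant factor. We obtain the following classification.

**Theorem 5.** *Assume **FPT** ≠ **W[1]**, and let $\Pi$ be a decidable set of pairs $(\Gamma,k)$. For the rrKP with parameters restricted to $\Pi$, the following are equivalent.*

1. *It has a pseudo-polynomial algorithm.*
2. *It has an FPTAS.*
3. *The set $\{\Gamma:(\Gamma,k)\in\Pi\text{ for some }k\ge1\}$ is bounded.*

*Proof.* If statement 3 holds, use the decomposition into $n+1$ ordinary knapsacks for $k=0$, and Theorem 4 for $k\ge1$. This gives statements 1 and 2.

Otherwise, given a clique instance $(G,\kappa)$, search $\Pi$ for a pair with $k\ge1$ and $\Gamma\ge2\kappa+1$. The search time and the pair depend only on $\kappa$. Applying Theorem 1(a) to (11) with this pair gives an instance with $n+c+p(N)\le f(\kappa)|G|^{O(1)}$. A pseudo-polynomial algorithm, or an FPTAS with $\varepsilon=1/(p^*+1)$, would then be a fixed-parameter algorithm for the clique problem. ∎

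## 6 Concluding Remarks

We have shown that $\Gamma$-scenarios and a single removal together encode arbitrary 0-1 programs with only a polynomial increase in the numbers. Either ingredient alone leaves the knapsack problem pseudo-polynomially solvable. For $k=1$ the hard instances are nearly uniform: by (8), all nominal weights and deviations lie within a factor $1+1/M$ of each other.

The lower bounds concern exact solutions, exact formulations, and the dependence of approximation schemes on $\varepsilon$. They do not exclude schemes whose exponent grows with $1/\varepsilon$, or good practical performance of the methods in [2, 7, 8]. Our construction also uses distinct profits to single out the transversals, so it does not settle the case of unit profits.
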